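# Truthful Resource Pooling in Participatory Budgeting with Independent Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In participatory budgeting with resource pooling, $n$ agents pay for non-excludable projects from their own budgets. We determine, up to constants, the worst-case cost of their valuations being private, assuming independent types. Call a mechanism $\alpha$-efficient if its expected welfare (value minus cost) is at least the expected optimum with all costs multiplied by $\alpha$.

Suppose first that budgets do not bind. For arbitrary valuations over any number of projects, we give a $36(\sqrt n+1)$-efficient dominant-strategy mechanism that uses one sample from the prior. It never charges an agent more than her value and covers its costs in expectation. Without a sample the best factor is $\Theta(n)$, and with the entire prior it is still $\Omega(\sqrt n)$. Given the prior, a Bayesian truthful mechanism with side payments is $O(\sqrt n)$-efficient while *every* outcome covers its cost and leaves no agent worse off. For $\alpha\ge2$ below the square-root threshold, the fraction of the benchmark that can be guaranteed with a known prior and expected cost recovery is $e^{-\Theta(n/\alpha^2)}$, up to constant factors.

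The square-root bounds extend to binding private budgets for single-minded agents, against a budget-capped benchmark. A weaker extension holds for arbitrary valuations.

## 1 Introduction

*Participatory budgeting* (PB) lets a community choose which public projects to fund. Usually the money comes from a government. Aziz, Gujar, Padala, Suzuki and Vollen [1] introduced *PB with Resource Pooling* for groups that must raise it themselves, such as neighbouring towns or people sharing a home. They maximize welfare subject to two requirements: contributions cover costs, and nobody pays more than her budget or her value. Their algorithms and hardness results take the valuations as input.

In practice, the valuations have to come from the people who will be charged. A town that claims to have no use for a shelter saves its contribution and still benefits if the shelter is built. The only way to discourage this is to sometimes cancel a worthwhile project.

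For one project and well-behaved distributions, the consequences are classical. Voluntary contributions from $n$ comparable agents grow like $\sqrt n$, although their total value grows like $n$ [16, 19, 23]. The positive results rest on one-dimensional types and sums of independent values. Neither is available in PB, where projects may be complements or substitutes, a type is an arbitrary set function, and the amount to be raised depends on the reports. We show that the square root is nevertheless the right answer in this generality.

**Contributions.** We compare a mechanism with a fully informed planner whose costs are $\alpha$ times higher, and ask for the smallest $\alpha$ at which the mechanism does as well. Throughout, there are $n\ge4$ agents with independent, finitely supported types. No bound depends on the supports or on the number of projects. Budgets are assumed not to bind, except in Section 7.

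In Section 4, we record the lower bounds, which follow classical arguments. Bayesian truthfulness forces $\alpha\ge\sqrt n/4$. Dominant-strategy truthfulness, with participation and cost recovery on every profile, forces $\alpha\ge n/4$.

In Section 5, we prove the main result: one sample suffices for $\alpha=36(\sqrt n+1)$, in dominant strategies and with costs covered in expectation. In particular, the optimal approximation ratio for expected social cost in non-excludable combinatorial cost sharing is $\Theta(\sqrt n)$. The proof shows that *uncertainty about how much will be spent generates revenue*, and uses the sample to create enough of that uncertainty.

In Section 6, we obtain $\alpha=O(\sqrt n)$ with a Bayesian truthful mechanism whose every outcome satisfies the feasibility and participation axioms of [1]. Section 7 treats binding budgets, and Section 8 treats smaller $\alpha$. Table 1 summarizes the bounds on $\alpha$.

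**Table 1.** The best achievable $\alpha$.

| Budgets; valuations | Information | Truthfulness | Participation | Costs covered | $\alpha$ |
|---|---|---|---|---|---|
| Non-binding; arbitrary | none | dominant | always | in expectation | $\Theta(n)$ |
| Non-binding; arbitrary | one sample | dominant | always | in expectation | $\Theta(\sqrt n)$ |
| Non-binding; arbitrary | prior | Bayesian | always | always | $\Theta(\sqrt n)$ |
| Private; single-minded | one sample | dominant | always | in expectation | $\Theta(\sqrt n)$ |
| Private;† single-minded | prior | Bayesian | always | always | $\Theta(\sqrt n)$ |
| Private; arbitrary‡ | prior | Bayesian | interim | in expectation | $\Theta(\sqrt n)$ |

The last three rows use the budget-capped benchmark. The rows in which costs are always covered allow negative payments. †Budgets cannot be overstated. ‡The guarantee is half the benchmark.

## 2 Related Work

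**Funding Public Goods/Projects.** Güth and Hellwig [15], Rob [20], and Mailath and Postlewaite [19] study voluntary provision of one public good under private information. Hellwig [16] identifies the $\sqrt n$ order of revenue.

The closest work is that of Xi and Xie [23]. For one-dimensional types satisfying moment conditions, they build the good when the sum of reports exceeds an adjusted mean. Their mechanism is asymptotically efficient and covers costs in expectation when the cost grows more slowly than $\sqrt n$. Our reserve plays the role of their threshold. Our guarantees are non-asymptotic, allow arbitrary combinatorial valuations, and need no moment bounds.

Kleinberg and Yuan [17] prove an $\Omega(1/\sqrt n)$ ratio of revenue to welfare in single-parameter environments under distributional assumptions. Gopalan, Nisan and Roughgarden [13] relate public-project revenue to Khintchine constants, and that calculation underlies our lower bound. Kuzmics and Steg [18] show how restrictive dominant strategies are when combined with ex post cost recovery.

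**Participatory Budgeting.** The model, its axioms, and the excess-payment quantity used in Section 7 come from [1]. Wagner and Meir [22] give a VCG-like mechanism for divisible budgeting financed by a tax.

**Cost-sharing.** Our benchmark is a form of the additive guarantee of Roughgarden and Sundararajan [21]. When agents *can* be excluded, the optimal ratio for social cost is logarithmic [9, 21]. This includes combinatorial valuations with subadditive costs [10] and single-parameter Bayesian settings [12]. Like Dobzinski and Ovadia [10], we run VCG with modified costs, but their revenue comes from the threat of exclusion.

**Techniques.** Single-sample reserves go back to Dhangwatnotai, Roughgarden and Yan [8]. Section 6 uses the flow approach to Border's theorem [3, 5]. Gresik [14] studies the related passage from interim to ex post participation in bilateral trade. Section 7 uses liquid welfare [11] and pacing equilibria [2, 7].

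## 3 Preliminaries

### 3.1 Model

There are agents $N=[n]$, with $n\ge4$, and a finite set $M$ of projects with public costs $C_j>0$. Write $C(W)=\sum_{j\in W}C_j$.

The *type* of agent $i$ consists of a budget $b_i>0$ and a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. Types are independent, not necessarily identically distributed, and have finite supports $T_i$. A *sample* is an independent type profile from the same distribution, which the agents cannot influence.

An outcome $(W,\mathbf x)$ specifies funded projects and real payments. Agent $i$ has utility $v_i(W)-x_i$ if $x_i\le b_i$, and $-\infty$ otherwise. We write $V=\sum_i v_i$ and $R=\sum_i x_i$. Budgets are *slack* if $b_i\ge v_i(M)$ always. In that case we identify a type with its valuation.

**Example 1.** There is one project, of cost $c$. Each of $n$ towns has budget $1$ and values the project at $0$ or $1$ with equal probability. When $c$ is much smaller than $n$, a planner almost always builds it. A town's report then almost never matters, so the town has almost no reason to pay.

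### 3.2 Desirable Axioms

**Feasibility.** An outcome is *weakly budget balanced* (WBB) if $R\ge C(W)$. It is *feasible* if also $x_i\le b_i$ for all $i$. A mechanism is *WBB in expectation* if $\mathbb E R\ge\mathbb E\,C(W)$. All our mechanisms respect individual budgets in every outcome.

**Participation.** An outcome satisfies *weak participation* (WP) if $x_i\le v_i(W)$ for all $i$. A mechanism is WP if all its outcomes are. It is *interim WP* if every type has nonnegative expected utility.

**Truthfulness.** A mechanism is *dominant-strategy incentive compatible* (DSIC) if truthful reporting maximizes expected utility whatever the others report. It is *Bayesian incentive compatible* (BIC) if truthful reporting is optimal among reports in $T_i$ when the others are truthful.

**Efficiency.** Social welfare is $\mathrm{SW}(W)=V(W)-C(W)$. As in [10, 12], money collected but not spent is not counted as lost.

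**Definition 1 ($\alpha$-efficiency).** For $\alpha\ge1$, let
$$\mathrm{OPT}_\alpha=\mathbb E\max_{W\subseteq M}\big(V(W)-\alpha C(W)\big).$$
A mechanism is *$\alpha$-efficient* if $\mathbb E\,\mathrm{SW}\ge \mathrm{OPT}_\alpha$.

With slack budgets, $\mathrm{OPT}_1$ is the expected welfare of the best feasible WP outcome, which is the objective of [1]. An $\alpha$-efficient mechanism also $\alpha$-approximates the expected minimum *social cost* $C(W)+V(M)-V(W)$.

We use two standard inequalities [4, Theorems 3.1 and 6.6]. Let $f$ be a function of independent variables $v_1,\dots,v_n$, and let $f_i$ be any function that does not depend on $v_i$. The Efron–Stein inequality states that
$$\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2. \tag{1}$$
For positive functions, with $D(a,b)=a\ln(a/b)-a+b\ge0$, subadditivity of entropy gives
$$\mathbb E\,D(f,\mathbb Ef)\le\sum_i\mathbb E\,D(f,f_i). \tag{2}$$

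## 4 Limits of Truthful Resource Pooling

**Theorem 1.** *Consider a mechanism for Example 1 that is BIC, interim WP and WBB in expectation.*

*(a) If $c=\sqrt n$ and the mechanism is $\alpha$-efficient, then $\alpha\ge\sqrt n/4$.*

*(b) If $c=n/(4\alpha)$, then $\mathbb E\,\mathrm{SW}\le4e^{-n/(32\alpha^2)}\,\mathrm{OPT}_\alpha$.*

*(c) Suppose $c=1$, the mechanism is DSIC, and on every profile WP and WBB hold in expectation over its randomness. If it is $\alpha$-efficient, then $\alpha\ge n/4$.*

*Proof.* Let $q(\mathbf v)$ be the probability of building, $\pi=\mathbb Eq$, and $Y=\sum_i(2v_i-1)$. Type $0$ pays at most $0$ in expectation. Type $1$ can imitate it, and so pays at most $\mathbb E[q\mid v_i=1]-\mathbb E[q\mid v_i=0]$. Summing over agents gives
$$c\pi\le\mathbb ER\le\mathbb E[qY].$$

(a) We have $\mathbb E[qY]\le\frac12\mathbb E|Y|\le\sqrt n/2$, so $\pi\le1/2$. Thus
$$\mathbb E\,\mathrm{SW}=\pi(n/2-\sqrt n)+\tfrac12\mathbb E[qY]\le n/4.$$
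On the other hand, $\mathrm{OPT}_\alpha\ge n/2-\alpha\sqrt n$.

(b) Assume $\pi>0$. Jensen's inequality under the density $q/\pi$ gives $\pi e^{tc}\le\mathbb E[qe^{tY}]\le e^{nt^2/2}$ for $t>0$. Taking $t=c/n$ yields $\pi\le e^{-n/(32\alpha^2)}$. Finally, $\mathbb E\,\mathrm{SW}\le n\pi$ and $\mathrm{OPT}_\alpha\ge n/4$.

(c) Identify a profile with its set $K$ of agents of value $1$. Agents outside $K$ pay at most $0$, and $i\in K$ pays at most $q(K)-q(K\setminus\{i\})$. Let $q_k$ be the average of $q$ over sets of size $k$. WBB gives $q_k\le k(q_k-q_{k-1})$, so $q_k\le k/n$ by downward induction. Hence
$$\mathbb E\,\mathrm{SW}\le\mathbb E\big[|K|(|K|-1)\big]/n<n/4,$$
whereas $\mathrm{OPT}_\alpha\ge n/2-\alpha$. ∎

In (a) and (c), the expected social cost is at least $n/4$ and the optimum is at most $c$. The same lower bounds therefore hold for social cost.

A mechanism with no information about the prior must cover costs under every point-mass prior. If it is DSIC and WP, it is therefore subject to (c). Remark 2 gives a matching upper bound.

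## 5 A Mechanism for a Single Sample

**Theorem 2.** *For slack budgets and independent types, Algorithm 1 with $\beta=36\sqrt n$ is DSIC, WP, WBB in expectation and $36(\sqrt n+1)$-efficient. Its payments are nonnegative, and it uses one sample and no other information about the prior.*

A *penalty* is a function $P$ with $P(\emptyset)=0$ and $P(W)>0$ otherwise. The *pivot mechanism* with penalty $P$ and *markup* $z>0$ chooses a maximizer $W$ of $V-zP$. It breaks ties by smallest penalty and then by a fixed order. It charges
$$x_i=\max_{W'}\,(V-v_i-zP)(W')-(V-v_i-zP)(W).$$
This is Clarke's mechanism [6]. It is truthful and satisfies $0\le x_i\le v_i(W)$.

For a profile $\mathbf v$ and a markup $z$, let $W_0$ be the choice under penalty $\beta C$, and put
$$X=\beta C(W_0),\qquad S=V(W_0)/z-X=\max_W\big(V(W)/z-\beta C(W)\big).$$

> **Algorithm 1** (parameter $\beta\ge10$)
>
> 1. Draw $z,z'$ independently and uniformly from $[1,1+2/\sqrt n]$.
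> 2. Compute the pair $(S',X')$ for the sample at markup $z'$.
> 3. With probability $\frac{X'}{3(S'+X')}$, read as $0$ if $X'=0$, set the *reserve* $r=S'$. Otherwise set $r=0$.
> 4. Run the pivot mechanism on the reports with markup $z$ and penalty $P(W)=\beta C(W)+r\,\mathbf 1[W\ne\emptyset]$.

The algorithm funds $W_0$ if $S>r$ and nothing otherwise, so it spends at most $X/\beta$. By the tie-breaking rule, $S>0$ if and only if $X>0$. Where $S$ is positive it is strictly decreasing in $z$, so its distribution has no atom in $(0,\infty)$.

The proof of Theorem 2 uses four lemmas.

### 5.1 Pivot Payments, Dollar by Dollar

We first show that each unit of penalty behaves like a single public project. Fix $P$. For $U:2^M\to\mathbb R_{\ge0}$ with $U(\emptyset)=0$, let
$$\Phi_U(z)=\max_W\big(U(W)-zP(W)\big),$$
and let $c_U(z)$ be the smallest penalty of a maximizer. Then $-c_U$ is the right derivative of the convex, piecewise linear function $\Phi_U$. Thus $c_U$ is a nonincreasing, right-continuous step function. Both $c_U$ and $\Phi_U$ vanish for large $z$.

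For $y>0$, define the *threshold*
$$\theta_U(y)=\sup\{z>0:c_U(z)>y\},$$
with $\sup\emptyset=0$. It is nonincreasing in $y$, and
$$c_U(z)>y\iff z<\theta_U(y),\qquad \Phi_U(z)=\int_z^\infty c_U(s)\,ds=\int_0^\infty(\theta_U(y)-z)^+\,dy. \tag{3}$$
Below, integrals in $y$ run over $(0,\infty)$, and we often omit the argument $y$. Define
$$d_z(a,b)=\begin{cases}(z-b)^+&\text{if }z<a,\\ (b-z)^+&\text{if }z\ge a.\end{cases}$$
This is nonnegative, and equals $|z-b|$ when $z$ lies strictly between $a$ and $b$.

**Lemma 1.** *Let $\theta=\theta_V$ and $\theta_i=\theta_{V-v_i}$. The pivot outcome satisfies the following.*

*(a) $P(W)=\int\mathbf 1[z<\theta]\,dy$ and $V(W)=\int\theta\,\mathbf 1[z<\theta]\,dy$.*

*(b) $x_i\ge\int d_z(\theta,\theta_i)\,dy$.*

*(c) If $z$ is random and $Q(s)=\Pr[z<s]$, then $\mathbb E_zR\ge\int\rho_n(\theta)\,dy$, where*
$$\rho_n(a)=n\int_{(1-1/n)a}^{a}\big(Q(a)-Q(s)\big)\,ds.$$

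*Proof.* Part (a) follows from (3) and $V(W)=\Phi_V(z)+zP(W)$.

Let $c=P(W)$. For any $U$ and $s>0$ we have $U(W)\le\Phi_U(s)+sc$. If $c>0$, letting $s\downarrow\theta_U(c)$ gives $U(W)\le\int_0^c\theta_U\,dy$. This also holds when $c=0$. Since $y<c$ exactly when $z<\theta(y)$,
$$\Phi_U(z)-(U-zP)(W)\ge\int\Big[(\theta_U-z)^+-(\theta_U-z)\mathbf 1[z<\theta]\Big]dy=\int d_z(\theta,\theta_U)\,dy. \tag{4}$$
Taking $U=V-v_i$ proves (b).

The left side of (4) is convex in $U$. The average of the functions $V-v_i$ is $(1-1/n)V$, whose thresholds are $(1-1/n)\theta$. Hence
$$R\ge n\int\big(z-(1-1/n)\theta\big)^+\mathbf 1[z<\theta]\,dy.$$
The integrand equals $\int_{(1-1/n)\theta}^\theta\mathbf 1[s\le z<\theta]\,ds$. Taking expectations proves (c). ∎

### 5.2 Revenue from Uncertain Spending

Call a distribution $\nu$ on $\prod_iT_i$ *$\kappa$-mixing* if (1) holds under $\nu$, for all $f$ and $f_i$, with its right side multiplied by $\kappa$. Product distributions are $1$-mixing. Other values of $\kappa$ are needed only in Section 6.

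**Lemma 2.** *Fix a penalty $P$. Let the profile have a $\kappa$-mixing distribution, and let $z$ be independent and uniform on $[1,1+2/\sqrt n]$. If $P_1,P_2$ are independent copies of $P(W)$, then*
$$\mathbb ER\ge\frac{\mathbb E(P_1-P_2)^+}{(1+\kappa)\sqrt n}.$$

*Proof.* Put $w=2/\sqrt n$. For fixed $y$, let $q=Q(\theta)$ and $q_i=Q(\theta_i)$. Note that $q_i$ does not depend on $v_i$.

The markups between $\theta$ and $\theta_i$ form an interval of length $w|q-q_i|$ on one side of $\theta_i$. So $\mathbb E_z d_z(\theta,\theta_i)\ge\frac w2(q-q_i)^2$. Lemma 1(b) gives
$$\kappa\sqrt n\,\mathbb ER\ge\kappa\int\sum_i\mathbb E(q-q_i)^2\,dy\ge\int\operatorname{Var}q\,dy. \tag{5}$$

If $0<q<1$, then $\theta\ge1$ and $Q(\theta)-Q(\theta-s)=\min(q,s/w)$ for $s\ge0$. This is concave in $s$, so
$$\rho_n(\theta)\ge n\int_0^{1/n}\min(q,s/w)\,ds\ge\min\Big(\frac q2,\frac1{4\sqrt n}\Big)\ge\frac{q(1-q)}{\sqrt n}.$$
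The resulting bound is trivial for $q\in\{0,1\}$. Lemma 1(c) gives
$$\sqrt n\,\mathbb ER\ge\int\mathbb E[q(1-q)]\,dy. \tag{6}$$

Let $\pi(y)=\mathbb Eq=\Pr[P(W)>y]$. Then
$$\operatorname{Var}q+\mathbb E[q(1-q)]=\pi(1-\pi)=\Pr[P_2\le y<P_1].$$
Adding (5) and (6) proves the lemma. ∎

Inequality (5) collects revenue from the uncertainty in the types, and (6) from the uncertainty in the markup. Neither helps if spending is predictable. The reserve handles that case.

### 5.3 Cost Recovery and Welfare

**Lemma 3.** *If the profile and the sample are independent with the same $\kappa$-mixing distribution, then Algorithm 1 satisfies*
$$\mathbb ER\ge\frac{\mathbb EX}{18(1+\kappa)\sqrt n}.$$

*Proof.* Let $(S_k,X_k)$, for $k=1,2,3$, be independent copies of $(S,X)$. Put $X_{\min}=\min_kX_k$ and $\gamma=1/((1+\kappa)\sqrt n)$.

With probability at least $2/3$ no reserve is used. By Lemma 2, this event contributes at least $\frac23\gamma\,\mathbb E(X_1-X_2)^+$ to the revenue.

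Now let $(S_1,X_1)$ represent the sample. With reserve $S_1$, the penalty of the chosen set in copy $k\in\{2,3\}$ is $(S_1+X_k)\mathbf 1[S_k>S_1]$. Apply Lemma 2 conditionally on $(S_1,X_1)$. The runs with a reserve contribute at least
$$\gamma\,\mathbb E\left[\frac{X_1(S_1+X_2)}{3(S_1+X_1)}\,\mathbf 1[S_3<S_1<S_2]\right]\ge\frac\gamma3\,\mathbb E\big[X_{\min}\mathbf 1[S_3<S_1<S_2]\big]=\frac\gamma{18}\,\mathbb EX_{\min}.$$
The inequality uses $X_1(S_1+X_2)\ge\min(X_1,X_2)(S_1+X_1)$. The equality holds by symmetry, because the $S_k$ are almost surely distinct when $X_{\min}>0$.

Finally, $X_1\le X_{\min}+(X_1-X_2)^++(X_1-X_3)^+$. So the two contributions sum to at least $\gamma\,\mathbb EX/18$. ∎

**Lemma 4.** *Algorithm 1 satisfies $\mathbb E\,\mathrm{SW}\ge\mathrm{OPT}_{\beta(1+1/\sqrt n)}+\mathbb E\,C(W)$.*

*Proof.* We have $\mathrm{SW}(W_0)=zS+(z-1/\beta)X$. The output differs from $W_0$ only if $r>0$ and $S\le r$. Hence
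$$\mathrm{SW}(W)\ge zS-zr+\mathbf 1[r=0]\,(1-1/\beta)X.$$
The reserve is independent of $(\mathbf v,z)$. Step 3 gives $\mathbb Er\le\mathbb EX/3$ and $\Pr[r=0]\ge2/3$. Also $\mathbb Ez=1+1/\sqrt n\le3/2$. Since $\beta\ge10$,
$$\mathbb E\,\mathrm{SW}\ge\mathbb E[zS]+\Big(\tfrac23\big(1-\tfrac1\beta\big)-\tfrac12\Big)\mathbb EX\ge\mathbb E[zS]+\frac{\mathbb EX}\beta.$$
Now $X/\beta\ge C(W)$, and $zS=\max_{W'}(V-z\beta C)(W')$ is convex in $z$. Jensen's inequality finishes the proof. ∎

*Proof of Theorem 2.* The algorithm selects a pivot mechanism independently of the reports. It is therefore truthful for every realization of its randomness, and $0\le x_i\le v_i(W)$. Lemma 3 with $\kappa=1$ gives $\mathbb ER\ge\mathbb EX/\beta\ge\mathbb E\,C(W)$. Lemma 4 gives the efficiency bound. ∎

**Remark 1.** Apart from drawing random numbers, Algorithm 1 needs $n+2$ unconstrained maximizations of total value minus scaled cost. These take polynomial time for the three valuation classes studied in [1]. Additive valuations separate by project, symmetric valuations require sorting by cost, and single-minded valuations give a maximum-weight closure problem.

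If the prior is known, the expected surplus can be returned in fixed equal shares. Expected welfare then equals the agents' total expected utility.

## 6 A Mechanism That Is Always Feasible

Algorithm 1 can run a deficit on individual profiles. By Theorem 1(c), this is unavoidable for a DSIC and WP mechanism with $\alpha=o(n)$. Under Bayesian truthfulness it can be avoided.

**Theorem 3.** *For slack budgets and independent types with a known prior, there is a BIC, $1800(\sqrt n+1)$-efficient mechanism all of whose outcomes are feasible and WP. Its payments may be negative.*

We start from a DSIC mechanism $\mathcal M$ and move its payments between outcomes. Set $\beta=1800\sqrt n$, and let $\mathcal M$ toss a fair coin.

- On heads, it draws a sample from the prior and runs Algorithm 1.
- On tails, it runs the pivot mechanism with penalty $\beta C$ and markup $z\xi$. Here $z$ is as in Algorithm 1, and $\xi$ is independent, with $\Pr[\xi=1]=1/2$ and $\Pr[\xi>s]=1/(2s)$ for $s\ge1$.

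Let $X$ still be defined at markup $z$. Both branches spend at most $X/\beta$ and have nonnegative welfare.

For sets of types $A_i\subseteq T_i$, define
$$A=\{i:v_i\in A_i\},\qquad \mathcal E=\{A\ne\emptyset\},\qquad R_A=\sum_{i\in A}x_i+\sum_{i\notin A}v_i(W).$$
Note that $R_A\ge R\ge0$. We need two lemmas, the first of which is proved in Appendix A.

**Lemma 5.** *If $\mathbb E|A|\ge3$, then $\Pr[\mathcal E]\ge1/2$, and the prior conditioned on $\mathcal E$ is $24$-mixing.*

**Lemma 6.** *For every choice of the sets $A_i$, the mechanism $\mathcal M$ satisfies $\mathbb E[(R_A-C(W))\mathbf 1_{\mathcal E}]\ge0$.*

*Proof.* Assume $\Pr[\mathcal E]>0$. It suffices to show $\mathbb E[R_A\mid\mathcal E]\ge\mathbb E[X\mid\mathcal E]/\beta$.

*Case 1: $\mathbb E|A|\ge3$.* With probability at least $1/4$, the coin shows heads and the sample lies in $\mathcal E$. This event is independent of the profile. Conditional on it and on $\mathcal E$, the sample and the profile are independent with the same $24$-mixing distribution. Lemma 3 gives
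$$\mathbb E[R\mid\mathcal E]\ge\frac{\mathbb E[X\mid\mathcal E]}{4\cdot18\cdot25\sqrt n}=\frac{\mathbb E[X\mid\mathcal E]}\beta.$$

*Case 2: $\mathbb E|A|<3$.* Partition $\mathcal E$ by the smallest index in $A$, and condition on one part for the rest of the proof. The types remain independent, and $\mathbb E(|A|-1)<3$. By Markov's inequality, the event $G=\{|A|\le6\}$ has probability at least $1/2$.

On heads, there is no reserve with probability at least $2/3$. For independent copies $X_1,X_2$ of $X$, Lemma 2 gives
$$\mathbb E[R_A\mid\text{heads}]\ge\frac{\mathbb E(X_1-X_2)^+}{3\sqrt n}.$$

On tails, fix $z$ and a profile in $G$. Merge the agents outside $A$ into one agent by adding their valuations, and add zero valuations until there are seven agents. The chosen set and the payments of agents in $A$ do not change. The merged agent pays at most her value. So $R_A$ is at least the revenue of the seven-agent instance.

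For $\theta>z$, the distribution of $z\xi$ has $Q(\theta)=1-z/(2\theta)$, and $Q(s)\le1-z/(2s)$ on $[6\theta/7,\theta]$. Therefore
$$\rho_7(\theta)\ge7\int_{6\theta/7}^\theta\frac{z(\theta-s)}{2\theta^2}\,ds=\frac z{28}\ge\frac1{28}.$$
By Lemma 1(a) and (c), $\mathbb E[R_A\mid\text{tails}]\ge\mathbb E[X\mathbf 1_G]/28$.

Let $G_2$ be the event $G$ for the second copy. Then
$$\tfrac12\mathbb EX\le\mathbb E[X_1\mathbf 1_{G_2}]\le\mathbb E(X_1-X_2)^++\mathbb E[X\mathbf 1_G].$$
Since $28\le14\sqrt n$, the two branches together give $\mathbb ER_A\ge\mathbb EX/(56\sqrt n)\ge\mathbb EX/\beta$. Averaging over the parts completes the proof. ∎

*Proof of Theorem 3.* We first check the efficiency of $\mathcal M$. Lemma 4 covers heads. On tails, Lemma 1(a) gives
$$\mathbb E_\xi\,\mathrm{SW}=\int_{\theta>z}\Big(\theta-\frac1\beta\Big)\Big(1-\frac z{2\theta}\Big)dy\ge\int(\theta-z)^+dy=zS,$$
because $1/\beta\le z/2$. By Jensen's inequality, $\mathcal M$ is $1800(\sqrt n+1)$-efficient.

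Let $\bar u_i(t)\ge0$ be the expected utility of type $t$ of agent $i$ in $\mathcal M$. Build a network with a node for each pair $(i,t)$ and a node for each state $\omega=(\mathbf v,W)$ of positive probability. It has three kinds of arcs:

- from the source to $(i,t)$, with capacity $\Pr[v_i=t]\,\bar u_i(t)$;
- from $(i,t)$ to each state with $v_i=t$, with infinite capacity;
- from $\omega$ to the sink, with capacity $\Pr[\omega]\,\mathrm{SW}(W)$.

By max-flow min-cut, some flow saturates all source arcs provided that, for every choice of the sets $A_i$,
$$\mathbb E\sum_{i\in A}\big(v_i(W)-x_i\big)\le\mathbb E\big[\mathrm{SW}(W)\mathbf 1_{\mathcal E}\big].$$
This is exactly Lemma 6.

Take such a flow, and let $u_i(\omega)$ be the flow from $(i,v_i)$ to $\omega$ divided by $\Pr[\omega]$. The new mechanism draws $W$ as $\mathcal M$ does and charges $v_i(W)-u_i(\mathbf v,W)$.

Since $u_i\ge0$, every outcome is WP and respects budgets. Since $\sum_iu_i\le\mathrm{SW}(W)$, every outcome is WBB. Each report leads to the same distribution of $W$ and the same expected payment as in $\mathcal M$, so the mechanism is BIC. ∎

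## 7 Mechanisms for Binding Budgets

A set $W$ can be funded in a feasible and WP way exactly when its *excess payment* $\sum_i\min(b_i,v_i(W))-C(W)$ is nonnegative [1, Lemma 1]. For binding budgets we use the corresponding benchmark
$$\mathrm{PE}_\alpha=\mathbb E\max_W\Big(\sum_i\min(b_i,v_i(W))-\alpha C(W)\Big).$$
It equals $\mathrm{OPT}_\alpha$ when budgets are slack, so Theorem 1 still applies.

### 7.1 Single-minded Valuations

A valuation is *single-minded* if $v_i(W)=a_i\mathbf 1[D_i\subseteq W]$ for some nonempty demand set $D_i$. All of $D_i$, $a_i$ and $b_i$ are private.

**Theorem 4.** *Suppose agents are single-minded with independent types.*

*(a) With one sample, there is a DSIC and WP mechanism that is WBB in expectation and has $\mathbb E\,\mathrm{SW}\ge\mathrm{PE}_{36(\sqrt n+1)}$.*

*(b) Suppose the prior is known and budgets cannot be overstated, for example because they must be deposited. Then there is a BIC mechanism, with possibly negative payments, whose outcomes are all feasible and WP and which has $\mathbb E\,\mathrm{SW}\ge\mathrm{PE}_{1800(\sqrt n+1)}$.*

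*Proof.* Apply Theorems 2 and 3 to the single-minded valuations $\hat v_i=\min(b_i,v_i)$, with sum $\hat V$. All claims except truthfulness follow immediately.

Fix the reports and one of the penalties $P$ used. The function $\hat V-zP$ is supermodular, so its maximizers are closed under union. For all but finitely many markups, all maximizers have the same penalty. Since $P$ is strictly increasing and our markups have no atoms, the maximizer is almost surely unique.

Suppose it is unique. Let truthful reporting give $(W,x_i)$, and let a misreport give $(W',x_i')$ with $0\le x_i'\le b_i$. A pivot payment depends on the agent's report only through the chosen set, so assume $W'\ne W$. Uniqueness then gives
$$\hat v_i(W)-x_i>\hat v_i(W')-x_i'.$$
If $a_i\le b_i$, then $\hat v_i=v_i$ and the misreport loses. If $D_i\not\subseteq W'$, the misreport yields utility at most zero. In the remaining case, the right side is $b_i-x_i'\ge0$. This forces $D_i\subseteq W$ and $x_i<x_i'$, so the misreport again loses. This proves (a).

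For (b), a report with budget at most $b_i$ never leads to a payment above $b_i$, either in $\mathcal M$ or in the final mechanism. By the preceding argument it is unprofitable in $\mathcal M$. Each such report has the same expected utility in both mechanisms. ∎

### 7.2 General Valuations

**Theorem 5.** *For arbitrary valuations, private budgets, and independent types with a known prior, there is a BIC, interim WP mechanism that always charges $0\le x_i\le b_i$, is WBB in expectation, and has $\mathbb E\,\mathrm{SW}\ge\frac12\mathrm{PE}_{72(\sqrt n+1)}$.*

The mechanism scales down each type's valuation until its expected payment fits its budget. The proof is in Appendix B.

## 8 A Mechanism for Small Markups

We return to slack budgets. When $\alpha$ is much smaller than $\sqrt n$, only a fraction of $\mathrm{OPT}_\alpha$ can be guaranteed. For every $\alpha\ge2$, the following theorem matches the exponent in Theorem 1(b) up to constants.

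**Theorem 6.** *Let $\alpha>1$. For slack budgets and independent types with a known prior, there is a DSIC and WP mechanism that is WBB in expectation and has*
$$\mathbb E\,\mathrm{SW}\ge e^{-4-16n/(\alpha-1)^2}\,\mathrm{OPT}_\alpha.$$

**Lemma 7.** *Let $\lambda\ge1$ and $g(s)=\frac{2n\lambda}{s(s-\lambda)}$. Suppose $Q$ is a continuous, piecewise smooth distribution function that is positive exactly above $\lambda$, and $(\ln Q)'\ge g$ on $(\lambda,H)$. Then $\rho_n(\theta)\ge\lambda Q(\theta)$ for all $\theta\le H$.*

*Proof.* Assume $\theta>\lambda$, since otherwise $Q(\theta)=0$. As $g$ is decreasing, $Q(s)\le Q(\theta)e^{-g(\theta)(\theta-s)}$ for $s\le\theta$. With $u=\theta g(\theta)/n=2\lambda/(\theta-\lambda)$,
$$\rho_n(\theta)\ge\theta Q(\theta)\Big(1-\frac{1-e^{-u}}u\Big)\ge\theta Q(\theta)\frac u{2+u}=\lambda Q(\theta).$$
The second inequality uses $e^{-u}\ge(2-u)/(2+u)$. ∎

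*Proof of Theorem 6.* Set
$$\lambda=\frac{2\alpha}{\alpha+1},\qquad \tau=\frac1{g(\alpha)}=\frac{\alpha(\alpha-1)}{4n},\qquad L=\frac{8n}{(\alpha-1)^2},\qquad \varepsilon=e^{-L-2},$$
and let $H=\alpha+\tau\ln(1/\varepsilon)$. Then $1<\lambda<\alpha$ and $\tau L=\lambda/(\lambda-1)$.

Draw a markup $z\in[\lambda,H]$ with distribution function
$$Q(s)=\begin{cases}\varepsilon\left(\dfrac{1-\lambda/s}{1-\lambda/\alpha}\right)^{2n}&\lambda\le s\le\alpha,\\[2mm] \varepsilon\, e^{(s-\alpha)/\tau}&\alpha\le s\le H.\end{cases}$$
Let $F=\max_W(V(W)/\alpha-C(W))$. Choose $r\ge0$ with $\Pr[F>r]\le\varepsilon\le\Pr[F\ge r]$. Run the pivot mechanism with penalty $P(W)=C(W)+r\mathbf 1[W\ne\emptyset]$. It is DSIC and WP.

*Welfare.* Welfare is always nonnegative because $z>1$. If $z<\alpha$, $F\ge r$ and $F>0$, the mechanism funds a maximizer of $V-zC$, whose welfare is at least $\alpha F$. Hence
$$\mathbb E\,\mathrm{SW}\ge\varepsilon\,\mathbb E\big[\alpha F\,\mathbf 1[F\ge r]\big]\ge\varepsilon^2\,\mathrm{OPT}_\alpha.$$

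*Revenue.* Lemmas 1(c) and 7 give
$$\frac1\lambda\,\mathbb ER\ge\int\mathbb E\big[Q(\theta)\mathbf 1[\theta\le H]\big]\,dy. \tag{7}$$

For fixed $y$, let $\bar\theta$ and $\bar\theta_i$ be the points of $[\alpha,H]$ nearest to $\theta$ and $\theta_i$. Put $f=Q(\bar\theta)$ and $f_i=Q(\bar\theta_i)$. Integration by parts gives
$$\mathbb E_zd_z(\theta,\theta_i)\ge\int_{\bar\theta_i}^{\bar\theta}(s-\bar\theta_i)Q'(s)\,ds=\tau D(f,f_i).$$
If $\theta>\alpha$, something is funded at markup $\alpha$, so $F>r$. Thus $f=\varepsilon$ with probability at least $1-\varepsilon$, and $\mathbb Ef\le2\varepsilon$. When $\theta>H$ we have $f=1$, and
$$D(1,\mathbb Ef)\ge\ln\frac1{2\varepsilon}-1\ge L.$$
By Lemma 1(b) and (2), $\mathbb ER\ge\tau L\int\Pr[\theta>H]\,dy$. Equivalently,
$$\frac{\lambda-1}\lambda\,\mathbb ER\ge\int\Pr[\theta>H]\,dy. \tag{8}$$
Adding (7) and (8) yields $\mathbb ER\ge\int\mathbb E\,Q(\theta)\,dy=\mathbb E\,P(W)\ge\mathbb E\,C(W)$. ∎

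**Remark 2.** With no information about the prior, take $P=C$ and $Q(s)=(1-1/s)^{2n}$ for $s\ge1$. Lemma 7 with $\lambda=1$ shows that expected revenue covers expected cost on every profile. By Bernoulli's inequality, expected welfare on a profile is
$$\int_{\theta>1}\theta(1-1/\theta)^{2n+1}dy\ge\int(\theta-2n-1)^+dy.$$
So this mechanism is $(2n+1)$-efficient, matching Theorem 1(c) up to a constant factor.

## 9 Conclusion

With independent types and slack budgets, private information costs a factor $\Theta(\sqrt n)$ in project costs in the worst case. Arbitrary interactions between projects do not change this order. It can be achieved from one sample in dominant strategies, with costs covered in expectation. It can also be achieved from the prior under Bayesian truthfulness, with every outcome feasible and WP.

We have not optimized the constants, and several questions remain open. The mechanism of Theorem 3 solves an exponentially large flow problem, may pay some agents, and may leave money unspent. It would be useful to remove any of these features. For arbitrary valuations with binding budgets, we obtained only interim participation and expected cost recovery, and we do not know whether both can hold in every outcome at $\alpha=O(\sqrt n)$.

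## Appendix A. Proof of Lemma 5

The numbers $\Pr[v_i\in A_i]$ are at most $1$ and sum to at least $3$. So $N$ splits into $I_1,I_2$, each with sum at least $1$. The events $\mathcal E_k=\{A\cap I_k\ne\emptyset\}$ each have probability at least $1-1/e>1/2$, and $\mathcal E=\mathcal E_1\cup\mathcal E_2$.

Write a profile as $(g,h)$ according to this split. Independently draw $g^*$ conditioned on $\mathcal E_1$ and $h^*$ conditioned on $\mathcal E_2$. Each has density at most $2$ with respect to its unconditioned distribution. Given $f$ and the $f_i$, put
$$\Gamma_k=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i\in I_k}(f-f_i)^2\Big].$$

The expected squared difference of two independent copies of a variable is twice its variance. Applying (1) within one block, with the other block fixed, gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_1}(f(g,h)-f(g,h^*))^2\big]\le4\,\mathbb E\big[\mathbf 1_{\mathcal E_1}\operatorname{Var}_hf\big]\le4\Gamma_2,$$
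$$\mathbb E\big[(f(g,h^*)-f(g^*,h^*))^2\big]\le8\,\mathbb E\big[\mathbf 1_{\mathcal E_2}\operatorname{Var}_gf\big]\le8\Gamma_1.$$
Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal E_1}(f(g,h)-f(g^*,h^*))^2\big]\le16\Gamma_1+8\Gamma_2.$$
The symmetric bound holds for $\mathcal E_2$. Variance is the least mean squared distance from a constant, so
$$\Pr[\mathcal E]\operatorname{Var}(f\mid\mathcal E)\le\mathbb E\big[\mathbf 1_{\mathcal E}(f(g,h)-f(g^*,h^*))^2\big]\le24(\Gamma_1+\Gamma_2).$$
Dividing by $\Pr[\mathcal E]$ proves the lemma. ∎

## Appendix B. Proof of Theorem 5

Assign a multiplier $\mu_i(t)\in[0,1]$ to each type $t=(v_i,b_i)$ of each agent, and put $\hat v_i=\mu_i(t)v_i$. Draw costs $\tilde C_j$ independently and uniformly from $[C_j,2C_j]$. Run Algorithm 1 with $\beta=36\sqrt n$ and costs $\tilde C$, applying the multipliers to both the reports and the sample. Let $p_i(t;\mu)$ be the expected payment of type $t$.

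*Continuity.* Fix $\mu$, the type profile and the sample. Because the costs are perturbed, the maximizers defining $(S,X)$ and $(S',X')$ are almost surely unique. If $X'>0$, then also $S\ne S'$ almost surely. So, almost surely, the chosen sets are locally constant in $\mu$, and the reserve probability and payments are continuous at $\mu$. By bounded convergence, $p_i(t;\cdot)$ is continuous.

*Choice of multipliers.* By Brouwer's theorem, the map
$$\mu_i(t)\mapsto\min\big\{1,\big(\mu_i(t)+b_i-p_i(t;\mu)\big)^+\big\}$$
has a fixed point. A zero multiplier gives zero payment, and $b_i>0$, so all multipliers at the fixed point are positive. It follows that $p_i(t;\mu)\le b_i$, with equality whenever $\mu_i(t)<1$.

The mechanism uses these multipliers to choose $W$, and charges the fixed amount $p_i(t;\mu)$ for report $t$. Budgets are respected. Interim WP follows from $p_i(t;\mu)\le\mathbb E[\hat v_i(W)\mid t]$. Theorem 2, applied conditionally on $\tilde C$, gives WBB in expectation.

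*Truthfulness.* Fix a type with multiplier $m>0$. Let truthful reporting give expected true value $a$ and payment $p$. Let an affordable misreport give $a'$ and $p'$. Truthfulness of the pivot mechanisms for the valuation $mv_i$ gives
$$m(a-a')\ge p-p'.$$
If $m=1$, this is the required inequality. If $m<1$, then $p=b_i\ge p'$, so $a-a'\ge(p-p')/m\ge p-p'$.

*Welfare.* Let $\alpha=72(\sqrt n+1)$ and $\hat V=\sum_i\hat v_i$. Lemma 4 and $C\le\tilde C\le2C$ give
$$\mathbb E\max_{W'}(\hat V-\alpha C)(W')\le\mathbb E\,\hat V(W)-2\,\mathbb E\,C(W).$$
Every type either has multiplier $1$ or pays its whole budget, so $\min(b_i,v_i)\le\hat v_i+p_i(t;\mu)$. Total expected payments are at most $\mathbb E\,\hat V(W)$. Hence
$$\mathrm{PE}_\alpha\le\mathbb E\max_{W'}(\hat V-\alpha C)(W')+\mathbb E\,\hat V(W)\le2\,\mathbb E\big[\hat V(W)-C(W)\big]\le2\,\mathbb E\,\mathrm{SW}.\qquad∎$$
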